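# A Short Proof of Consistency for Data Aggregation With Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data aggregation with clustering (DAC) algorithm of Cohen, Zhang, and Jiao decides which coefficients of a demand model are common to all items, common within clusters, or specific to each item. Its main guarantee is that it recovers this structure with probability tending to one. We give a short, self-contained proof. One application of Markov's inequality places the item-level estimates in a small ellipsoid, and the rest of the argument is deterministic. No limiting distribution or outside consistency theorem is needed. The setting is a generalized linear model with fixed numbers of items and features, a known number of clusters, a unique local maximizer of the likelihood, and the usual regularity of the information matrix. The original statement leaves the significance level unspecified, and it is false at a fixed level. We prove it whenever the critical value of the Wald tests diverges more slowly than the square root of the information, and we show that neither half of this condition can be dropped.

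*Key words*: demand prediction, data aggregation, clustering, generalized linear models, consistency

## 1. Introduction

A retailer who forecasts demand for many related products must decide, feature by feature, how widely to pool the data. Seasonality may act alike on a whole department and promotions alike on groups of similar items, while each stock-keeping unit (SKU) responds to price in its own way. Too little pooling gives noisy forecasts, and too much gives biased ones.

Cohen, Zhang, and Jiao (2022), henceforth CZJ, designed the DAC algorithm to make this choice from data. It fits each item separately, tests which coefficients agree, groups the items by $k$-means, and refits. Their main theorem (their Proposition 1) says that the resulting aggregation levels and clusters are correct with probability tending to one. In this paper, we derive that theorem from first principles in about a page.

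### 1.1. Main Results and Contributions

We work in the model of CZJ, with the numbers of items and features fixed and the number of clusters known. Assumption 2 spells out the regularity conditions that they adopt by reference, together with uniqueness of the likelihood solution. Let $z_m$ be the critical value of the Wald tests, and let $\lambda_m$ be the smallest eigenvalue of the Fisher information in $m$ observations per item. We prove that DAC recovers the aggregation levels and clusters with probability tending to one whenever

$$z_m\to\infty \qquad\text{and}\qquad z_m^2/\lambda_m\to 0. \tag{1}$$

CZJ state no condition on the critical value, but a two-item example shows that both requirements in (1) are needed. We also prove that the refitted coefficients are consistent under the second requirement alone, provided the refitted likelihoods also have unique solutions.

The proof has three steps.

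1. Markov's inequality and a second-order Taylor bound put the vector of all item-level estimates in an ellipsoid around the truth.
2. On that event, the Cauchy–Schwarz inequality settles every test at once.
3. On the same event, $k$-means is correct by continuity, because the true partition is the only one with zero cost at the true coefficients.

Thus we never need the distribution of a test statistic, a union bound over tests, or a separate probabilistic analysis for each aggregation level.

### 1.2. Related Literature

Our work draws on the original analysis of DAC, on likelihood theory, and on the clustering of estimated coefficients.

**The original proof:** We refer throughout to the working-paper version of CZJ, as we have not had access to the proofs in the journal version. Their Appendix B.2 treats the three aggregation levels in turn. It takes consistency of the item-level estimates from Fahrmeir and Kaufmann (1985), limits of $p$-values from Lin et al. (2013), and an exact $k$-means algorithm from Wang and Song (2011).

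Two steps of that argument need repair. First, their Equations (9) and (10) assert that the $p$-value of a true hypothesis tends to one, whereas in our Example 1 it is uniformly distributed at every sample size. Second, the ability to compute the optimal $k$-means partition does not by itself show that this partition is the true one. The textbook repair of the first step would add asymptotic normality of the estimates and consistency of their standard errors. Our proof needs neither, and it includes the convergence of the item-level estimates.

**Likelihood theory and simultaneous tests:** The individual tools we use are classical. Lemma 1 is a form of the localization argument of Fahrmeir and Kaufmann (1985), which we prove in full; see Chardon et al. (2024, Lemma 3) for a recent version. Controlling all contrasts with one ellipsoid is the idea of Scheffé (1953). The use of slowly vanishing significance levels for consistent model selection appears in Pötscher (1983) and Bauer et al. (1988). Our contribution is the observation that a single localization event handles the tests, the clustering, and the refit of DAC together.

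**Clustering of estimated coefficients:** Grouping units by their separately estimated coefficients is also common in panel econometrics. See Lin and Ng (2012), and Akgün and Okui (2025) for a recent account. Our clustering step is a finite instance of the standard principle that a unique minimizer is stable under small changes in the objective. Pollard (1981) applied that principle to $k$-means with a growing number of points.

**Structure of the paper.** Section 2 sets out the model. Section 3 describes the algorithm and states the theorem. Section 4 examines the hypotheses, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model

There are $n\ge2$ items and $d$ features. Item $i$ has observations $(X_{i,j},Y_{i,j})$, $j=1,\dots,m$, with $X_{i,j}\in\mathbb R^d$. Limits are taken as $m\to\infty$, with $n$, $d$, and the true coefficients fixed.

The observations are independent and follow a generalized linear model (GLM). Given $X_{i,j}=x$, the outcome has density

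$$\exp\big\{[\,y\,u(x'\beta_i)-A(u(x'\beta_i))\,]/\phi\big\}$$

with respect to a fixed measure. Here $\phi>0$ is the dispersion, and $u$ is a twice continuously differentiable function determined by the link. The link is *canonical* when $u$ is the identity, which we do not require. We stack the true coefficients as $\beta=(\beta_{i,l})\in\mathbb R^{nd}$.

The features are divided into unknown sets $D_s$, $D_n$, and $D_c$, corresponding to the department, SKU, and cluster levels. The following is the structural assumption of CZJ.

**Assumption 1.**

*(a) For $l\in D_s$, the coefficients $\beta_{1,l},\dots,\beta_{n,l}$ are all equal. For $l\in D_n$, they are all distinct.*

*(b) If $D_c\neq\emptyset$, the items have a partition $\mathcal C$ into $k\ge2$ clusters, each with at least two items. For every $l\in D_c$, we have $\beta_{i,l}=\beta_{i',l}$ exactly when $i$ and $i'$ lie in the same cluster.*

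The number $k$ is known, and $\mathcal C$ is not. Requiring $k\ge2$ only serves to distinguish the cluster level from the department level.

Let $L_i(b_i)$ be the log-likelihood of the data of item $i$. For $b=(b_1,\dots,b_n)\in\mathbb R^{nd}$, put

$$L(b)=\sum_{i=1}^n L_i(b_i),\qquad S=\nabla L(\beta),\qquad H(b)=-\nabla^2L(b).$$

The Fisher information $F$ is the block-diagonal matrix with blocks $F_i=\mathbb E[\nabla L_i(\beta_i)\nabla L_i(\beta_i)']$, and $\lambda_m$ is its smallest eigenvalue. We write $|v|$ for the Euclidean norm, $\|v\|_M=(v'Mv)^{1/2}$ for positive definite $M$, and $\preceq$ for the positive semidefinite order. For $R>0$, define the ellipsoid

$$E_R=\{b\in\mathbb R^{nd}:\|b-\beta\|_F\le R\}.$$

CZJ appeal to Fahrmeir and Kaufmann (1985) for regularity and assume a unique maximum-likelihood solution. We use these hypotheses in the following form.

**Assumption 2.**

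*(a) $F$ is finite and $\lambda_m\to\infty$.*

*(b) For each fixed $R>0$, with probability tending to one, $L$ is defined on a neighborhood of $E_R$ and*

$$\tfrac12F\preceq H(b)\preceq2F\qquad\text{for all }b\in E_R. \tag{2}$$

*(c) With probability tending to one, $L$ has at most one local maximizer.*

Part (a) is the divergence condition of Fahrmeir and Kaufmann. Part (b) is weaker than their condition for asymptotic normality, which asks that $F^{-1/2}H(b)F^{-1/2}$ tend to the identity uniformly on $E_R$. Section 4 derives (a) and (b) from elementary conditions on the data. Part (c) is our reading of the uniqueness assumption of CZJ. It is automatic when $L$ is strictly concave, as in linear, logistic, and Poisson regression with designs of full rank.

## 3. Data Aggregation With Clustering

The *decentralized estimator* $\hat b$ is the local maximizer of $L$. Under Assumption 2(c), it coincides with the global maximizer whenever the latter exists. It is computed item by item, since $L$ is a sum of terms in separate variables. The standard error $\widehat{SE}_{i,l}$ is the square root of the corresponding diagonal entry of $H(\hat b)^{-1}$. Our first result contains all the probability that the main proof needs.

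**Lemma 1.** *Let Assumption 2 hold and fix $R>0$. Let $G_R$ be the event that (2) holds, $L$ has at most one local maximizer, and $\|S\|_{F^{-1}}<R/4$. Then*

$$\liminf_{m\to\infty}\mathbb P(G_R)\ge1-16nd/R^2 .$$

*On $G_R$, the restriction of $L$ to any linear subspace containing $\beta$ has a local maximizer in $E_R$. In particular, $\hat b$ exists and lies in $E_R$.*

We next restate the algorithm of CZJ, displaying the deterministic critical value $z_m>0$ of its tests.

> **Algorithm 1 (DAC).** Carry out Steps 1–3 for each feature $l$, and then Step 4.
>
> 1. For each $i\ne1$, reject the hypothesis $\beta_{1,l}=\beta_{i,l}$ when
> $$|\hat b_{1,l}-\hat b_{i,l}|>z_m\big(\widehat{SE}_{1,l}^{\,2}+\widehat{SE}_{i,l}^{\,2}\big)^{1/2}.$$
> 2. Put $l$ in $\hat D_s$ if none of these hypotheses is rejected, in $\hat D_n$ if all are, and in $\hat D_c$ otherwise.
> 3. If $l\in\hat D_c$, let $\hat{\mathcal C}^{\,l}$ be an optimal $k$-means partition of $\hat b_{1,l},\dots,\hat b_{n,l}$.
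> 4. Let $\hat V$ be the subspace in which $b_{i,l}$ is constant in $i$ for $l\in\hat D_s$ and constant on each cell of $\hat{\mathcal C}^{\,l}$ for $l\in\hat D_c$. Return the maximum-likelihood solution $\hat\beta$ on $\hat V$, understood as for $\hat b$.

We say that DAC *recovers the structure* if $(\hat D_s,\hat D_n,\hat D_c)=(D_s,D_n,D_c)$ and $\hat{\mathcal C}^{\,l}=\mathcal C$ for every $l\in D_c$. Partitions are unordered, so cluster labels play no role. A sample on which $\hat b$ or its standard errors are undefined counts as a failure.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and suppose that $z_m^2/\lambda_m\to0$.*

*(a) If $z_m\to\infty$, then*

$$\lim_{m\to\infty}\mathbb P(\text{DAC fails to recover the structure})=0.$$

*More generally, if $z_m\ge z>0$ for all large $m$, the upper limit of this probability is at most $32nd/z^2$.*

*(b) Suppose that Assumption 2(c) also holds for the restriction of $L$ to each of the finitely many possible subspaces $\hat V$. Then $|\hat\beta-\beta|=O_p(\lambda_m^{-1/2})$, whether or not $z_m\to\infty$.*

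Part (a) is the main theorem of CZJ, with the critical value made explicit. Part (b) is the consistency of the coefficients announced in their introduction.

The proof also covers several variants. First, suppose the tests use other standard errors that are within a constant factor $K$ of ours with probability tending to one, as happens when $\phi$ is estimated consistently. The effective critical value then lies between $z_m/K$ and $Kz_m$, and the only change is that $32$ becomes $32K^2$.

Second, the proof treats each feature separately. Each cluster-level feature may therefore have its own partition and its own known number of clusters.

Third, Assumption 2(c) only identifies the estimator with the maximizer constructed in Lemma 1. Since $L$ is strictly concave on $E_R$ under (2), that maximizer is the only one in $E_R$. Without uniqueness, the conclusions hold for the local maximizers nearest to $\beta$ in $\|\cdot\|_F$. A statement about suitably chosen local maximizers is also what the theory of Fahrmeir and Kaufmann provides in that case.

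## 4. Scope of the Hypotheses

We first check Assumption 2 under identically distributed sampling, the setting in which CZJ define their information matrices.

**Lemma 2.** *Suppose that, for each item $i$, the pairs $(X_{i,j},Y_{i,j})$ are i.i.d. and one observation has finite, nonsingular Fisher information. Suppose also that, on a fixed ball around $\beta_i$, the log-likelihood of one observation is defined and its Hessian is bounded in norm by an integrable random variable. Then Assumptions 2(a) and 2(b) hold, and $\lambda_m$ is proportional to $m$.*

This allows noncanonical links and unbounded features. Deterministic features, such as seasonal indicators, can be handled directly. In linear, logistic, and Poisson regression with the canonical link, the $i$th block of $H(b)$ is

$$\phi^{-1}\sum_{j=1}^m A''(X_{i,j}'b_i)\,X_{i,j}X_{i,j}',$$

and $F=H(\beta)$ for deterministic features. The function $A''$ is positive and continuous. If the features are uniformly bounded and $\lambda_m\to\infty$, the weights at $b\in E_R$ are therefore eventually within a factor of two of those at $\beta$. Moreover, $L$ is strictly concave. In these models, Assumption 2(a) thus implies all of Assumption 2.

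We now turn to the critical value.

**Example 1.** Take $n=2$, $d=1$, $X_{i,j}=1$, and $Y_{i,j}\sim N(\beta_i,1)$. Both assumptions hold, with $D_c=\emptyset$ and $\lambda_m=m$. DAC performs one test, which rejects when $|T|>z_m$, where

$$T=\sqrt{m/2}\,(\hat b_1-\hat b_2)\sim N\big(\sqrt{m/2}\,(\beta_1-\beta_2),\,1\big).$$

If $\beta_1=\beta_2$, the failure probability equals the significance level. At the 5% level, DAC fails with probability $0.05$ for every $m$. Consistency therefore requires $z_m\to\infty$.

Suppose next that $z_m\ge\varepsilon\sqrt m$ along a subsequence, for some $\varepsilon>0$, and take $\beta_1-\beta_2=\varepsilon$. The failure probability $\mathbb P(|T|\le z_m)$ then tends to one along that subsequence. Consistency for all $\beta$ therefore requires $z_m^2/m\to0$.

Hence (1) excludes no sequence of critical values for which the theorem holds even in this simplest model. When $\lambda_m$ is proportional to $m$, one admissible choice is $z_m=\sqrt{2\log m}$.

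## 5. Conclusion

Under Assumptions 1 and 2 and condition (1), the consistency of DAC reduces to one event: the score at the true coefficients is not too large, and the likelihood has the expected curvature nearby and a unique local maximizer. On that event, for large $m$, the algorithm makes the same decisions that it would make from the true coefficients. The result concerns fixed $n$, $d$, and $\beta$, and it is not uniform as distinct coefficients approach one another. For practice, it indicates that the significance level should fall slowly as data accumulate if the aim is to identify the aggregation structure.

## Appendix A: Proofs of Statements

### A.1. Proof of Lemma 1

By the definition of $F$,

$$\mathbb E\|S\|_{F^{-1}}^2=\sum_{i=1}^n\operatorname{tr}(F_i^{-1}F_i)=nd.$$

Markov's inequality and Assumption 2 give the bound on $\mathbb P(G_R)$.

Now work on $G_R$, and let $V$ be a subspace containing $\beta$. Let $b$ maximize $L$ on the compact set $E_R\cap V$, and put $v=b-\beta$. Taylor's theorem, the lower bound in (2), and the Cauchy–Schwarz inequality give

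$$0\le L(b)-L(\beta)\le S'v-\tfrac14\|v\|_F^2\le\|v\|_F\Big(\|S\|_{F^{-1}}-\tfrac14\|v\|_F\Big).$$

Thus $\|v\|_F\le4\|S\|_{F^{-1}}<R$. The point $b$ is interior to $E_R$, so it is a local maximizer of $L$ on $V$. For $V=\mathbb R^{nd}$, uniqueness gives $b=\hat b$. $\square$

### A.2. Proof of Proposition 1

Fix $R>0$ and work on $G_R$. By Lemma 1, $\hat b\in E_R$, and hence $|\hat b-\beta|\le R/\sqrt{\lambda_m}$. Below, "large $m$" means beyond a threshold that does not depend on the data.

*The tests.* Write a tested hypothesis as $c'\beta=0$, where $c'b=b_{1,l}-b_{i,l}$, so that $|c|^2=2$. Put $\hat H=H(\hat b)$ and $s=\|c\|_{\hat H^{-1}}$. Since $\hat H$ is block diagonal, the test rejects exactly when $|c'\hat b|>z_ms$. By the Cauchy–Schwarz inequality and (2),

$$|c'\hat b-c'\beta|\le s\,\|\hat b-\beta\|_{\hat H}\le\sqrt2\,R\,s,\qquad s^2\le2\,c'F^{-1}c\le4/\lambda_m .$$

So no true hypothesis is rejected when $z_m\ge\sqrt2R$. For a false hypothesis,

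$$|c'\hat b|-z_ms\ \ge\ |c'\beta|-\frac{2(\sqrt2R+z_m)}{\sqrt{\lambda_m}}\ \longrightarrow\ |c'\beta|>0 .$$

So every false hypothesis is rejected for large $m$.

*The clusters.* For a partition $\mathcal P$ of the items into $k$ nonempty cells and $y\in\mathbb R^n$, the $k$-means cost is

$$W(\mathcal P,y)=\sum_{B\in\mathcal P}\sum_{i\in B}(y_i-\bar y_B)^2,$$

where $\bar y_B$ is the mean of $y$ over $B$. Let $l\in D_c$ and $y=(\beta_{i,l})_{i\le n}$. By Assumption 1, the cost vanishes exactly when $\mathcal P$ refines $\mathcal C$. Both partitions have $k$ cells, so this means $\mathcal P=\mathcal C$. There are finitely many partitions and each cost is continuous in $y$, so $\mathcal C$ remains the unique minimizer on a neighborhood of $y$. For large $m$, that neighborhood contains $(\hat b_{i,l})_{i\le n}$.

*Part (a).* Take $R=z/\sqrt2$. On $G_R$, for large $m$, the rejected hypotheses are exactly the false ones. By Assumption 1, the hypotheses for feature $l$ are all true if $l\in D_s$, all false if $l\in D_n$, and of both kinds if $l\in D_c$. Step 2 therefore returns the true levels, and Step 3 returns $\mathcal C$. By Lemma 1, the upper limit of the failure probability is at most $16nd/R^2=32nd/z^2$. If $z_m\to\infty$, this holds for every $z$, so the limit is zero.

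*Part (b).* Let $R$ be arbitrary. On $G_R$, for large $m$, every false hypothesis is rejected. Hence each SKU-level feature is left unconstrained, and each cluster-level feature is either unconstrained or pooled according to $\mathcal C$. The true coefficients of a department-level feature satisfy any pooling constraint. Thus $\beta\in\hat V$, and Lemma 1 provides a local maximizer of $L$ on $\hat V$ inside $E_R$. By the uniqueness hypothesis, this point is $\hat\beta$ outside an event of vanishing probability. Therefore

$$\limsup_{m\to\infty}\mathbb P\big(\hat\beta\text{ is undefined or }|\hat\beta-\beta|>R/\sqrt{\lambda_m}\big)\le16nd/R^2$$

for every $R>0$, which proves the claim. $\square$

### A.3. Proof of Lemma 2

Let $\mathcal I_i$ be the Fisher information of one observation of item $i$. The scores of the observations are independent and have mean zero, so $F_i=m\mathcal I_i$. This proves Assumption 2(a), with $\lambda_m$ proportional to $m$.

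Since $F$ and $H$ are block diagonal, it suffices to check (2) for one item $i$. Let $h_j(t)$ be the negative Hessian of the log-likelihood of its $j$th observation at $t\in\mathbb R^d$. The information identity for exponential families gives $\mathbb E\,h_j(\beta_i)=\mathcal I_i$. Put $r_m=R/\sqrt{\lambda_m}$, which tends to zero. For every $b\in E_R$, in operator norm,

$$\Big\|\frac1m\sum_{j=1}^m h_j(b_i)-\mathcal I_i\Big\|\le\Big\|\frac1m\sum_{j=1}^m h_j(\beta_i)-\mathcal I_i\Big\|+\frac1m\sum_{j=1}^m\ \sup_{|t-\beta_i|\le r_m}\|h_j(t)-h_j(\beta_i)\| .$$

The right side does not depend on $b$. Its first term tends to zero in probability by the law of large numbers. The expectation of its second term tends to zero by dominated convergence. Finally, $\mathcal I_i$ is positive definite, so every symmetric matrix close enough to it lies between $\mathcal I_i/2$ and $2\mathcal I_i$. This proves Assumption 2(b). $\square$
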